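# Stable Identification and a Sharp Sample Threshold under Missingness Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors trained on poorly documented records are often deployed on better documented ones. For underreporting completely at random, Zhou, Balakrishnan and Lipton (2023) proved that the labeled target distribution is identified. They left open how to adjust a general predictor when some features are missing less often in the target. We strengthen their theorem to a stability bound with the optimal exponent and answer this question. We show that:

1. for arbitrary missingness rates, extra masking and one signed weight per record reproduce the target distribution, with dimension-free error bounds;
2. this gives finite-sample guarantees for any bounded loss when the rates are unknown;
3. for common rates and records that rarely have more than $K$ nonzero entries, learning has a sharp threshold at $e^{\Gamma K}$ samples, where $\Gamma$ is explicit;
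4. for unrestricted distributions and small shifts, the exponent per feature is asymptotically $\pi^2/2$ times the Kullback–Leibler divergence between the masks.

## 1 Introduction

Imagine a clinic whose hand-entered medication lists capture half of the drugs its patients take. It then connects to a pharmacy feed that captures 60%. All of its labeled outcomes predate the change, and in both periods an unlisted drug looks exactly like a drug not taken. Had documentation worsened, the clinic could imitate new records by deleting entries from old ones. Because it improved, the clinic must account for entries that it never saw.

Zhou et al. (2023) formalized such problems as Domain Adaptation under Missingness Shift (DAMS). Their main theorem expresses the labeled target distribution through the labeled source distribution, whichever way the rates move. However, it does not say whether nearby source distributions have nearby targets. Their estimators cover linear models, and cover general models only if no missingness rate decreases.

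In this work, we determine how stable the identification is. We first construct a *signed filter*, which deletes further entries from a source record and attaches a weight that may be negative. It needs only the relative missingness rates. Next, we find the smallest possible exponential order of the weights, and we construct two distributions that show it cannot be improved. Finally, we turn these results into matching upper and lower bounds on the number of labeled records. For the clinic, the threshold is about $e^{0.092K}$ records when patients take up to $K$ drugs. The estimator obtained from the original identification formula can have variance of order $e^{0.39K}$, and far more if a few records are long.

## 2 Related Work

The closest work is Zhou et al. (2023), whose model and Theorem 5.2 we start from. Other studies of missingness shift assume that the learner sees which entries are missing (Zhu et al., 2023; Rockenschaub et al., 2024). Phung et al. (2024) study identification without indicators by means of proxies.

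A known corruption can be undone by an unbiased corrected loss (Natarajan et al., 2013; van Rooyen and Williamson, 2015). To our knowledge, this is the best model-agnostic guarantee previously available for our problem, and Section 4 examines it. Adding noise in order to extrapolate toward less noise is the idea behind SIMEX (Cook and Stefanski, 1994). Sampling with signed weights to invert a channel is standard in quantum error mitigation (Temme et al., 2017), where the constant 4 in (5) below is the familiar cost of exact inversion. Orlitsky et al. (2016) smooth an unbiased estimator to reduce its variance.

Technically, we owe most to lossy population recovery, where individual probabilities of binary strings are estimated from erased samples (Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). From that literature we take the use of analytic functions on a strip and of signed sequences in two-point lower bounds. Our problem involves arbitrary bounded functions of a labeled record, and a target that is itself corrupted. Our lower bound also uses Shamir's (1979) secret sharing.

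## 3 DAMS Problem Setup

Let $(X,Y)\sim P$ with $X\in\mathbb R^d$. In domain $e\in\{s,t\}$ we observe $\widetilde X^e=X\odot\xi^e$. The unobserved masks $\xi^e_j\sim\text{Bernoulli}(1-m^e_j)$ are independent of each other and of $(X,Y)$. Write $P^e$ for the law of $(\widetilde X^e,Y)$, and put
$$a_j=1-m_j^s>0,\qquad b_j=1-m_j^t,\qquad r_j=1-b_j/a_j .$$
We say that $\widetilde X^s$ is $X$ *thinned at rate* $a$. The vector $r$ is the relative missingness. We write $\|x\|_0$ for the number of nonzero entries of $x$. For a signed measure $\mu$, let $\|\mu\|_1=\sup_{|f|\le1}|\int f\,d\mu|$.

**Masking operators.** For $U,V\in\mathbb C^d$, define
$$(F_{U,V}f)(x,y)=\sum_{S\subseteq\operatorname{supp}x}\ \prod_{j\in S}U_j\prod_{j\in\operatorname{supp}x\setminus S}V_j\cdot f(x\odot 1_S,y).$$
Expanding one coordinate at a time gives, for $|f|\le1$,
$$|F_{U,V}f(x,y)|\le\prod_{j\in\operatorname{supp}x}(|U_j|+|V_j|),\qquad \mathbb E\,F_{U,V}f(x\odot\xi^s,y)=F_{aU,\,1-a+aV}f(x,y).\tag{1}$$
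In this notation, the theorem of Zhou et al. (2023) is
$$\mathbb Ef(\widetilde X^t,Y)=\mathbb E\,F_{1-r,\,r}f(\widetilde X^s,Y).\tag{2}$$

**Definition 1 (Signed filter).** A signed filter is a randomized map that zeroes some entries of $\widetilde X^s$ and returns the result $X^\circ$ together with a real weight $W$. Its *bias* is
$$\sup_{|f|\le1}\big|\mathbb E[Wf(X^\circ,Y)]-\mathbb Ef(\widetilde X^t,Y)\big|.$$

Suppose one filter has $|W|\le e^R$ and has bias at most $\epsilon$ under both $P$ and $Q$. The triangle inequality then gives the stability bound
$$\|P^t-Q^t\|_1\le e^R\,\|P^s-Q^s\|_1+2\epsilon.\tag{3}$$

## 4 Cost of Exact Inversion

Two examples show why it is not enough to average the right side of (2) over a sample. In both, all features have the same rates $a<b$. We set $\tau=b/a-1$ and $f=(-1)^{\|x\|_0}$, so that $F_{1-r,r}f=(-1-2\tau)^{\|x\|_0}$.

**Example 1 (Small Shift).** If $\|X\|_0=K$, the estimator has second moment $(1+4b\tau)^K$. For a small shift, the exponent is linear in $b-a$. We will see that the optimal exponent is quadratic.

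**Example 2 (Rare Long Records).** If a fraction $1/K$ of the records instead have $K^2$ nonzero entries, the second moment is at least $K^{-1}(1+4b\tau)^{K^2}$. We will see that $e^{O(K)}$ samples still suffice.

## 5 Identification Results

We first give a filter that depends only on $r$ (Theorem 5.1). We then give one that also uses the absolute rates (Theorem 5.2), and show that both have the best leading constant (Theorem 5.3).

Only the features that are better recorded in the target contribute to the cost. Define
$$\tau_j=\max(-r_j,0),\qquad \bar\tau=\max(1,\tau_1,\dots,\tau_d),\qquad \Lambda(x)=\sum_{j:\,x_j\ne0}\tau_j .$$

> **Algorithm 1: Signed filter with parameters $r$ and $R$**
>
> 1. Independently zero each entry $j$ with probability $\max(r_j,0)$. Let $S$ be the remaining support.
> 2. Draw $\omega$ from the standard Cauchy distribution.
> 3. Independently keep each $j\in S$ with probability $(1+\tau_j)/\big((1+\tau_j)^2+\tau_j^2\omega^2\big)$, and zero it otherwise. Let $N$ count the entries zeroed in this step.
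> 4. Return the resulting record with weight
> $$W=(-1)^Ne^R\cos\Big(R\omega-2\sum_{j\in S}\arctan\frac{\tau_j\omega}{1+\tau_j}\Big).$$

**Theorem 5.1 (Stable identification).** *Let $L\ge0$, $\ell\ge1$ and $R\ge2(\sqrt L+\sqrt{\bar\tau\ell})^2$. For every $d$, every $P$ and all missingness rates, Algorithm 1 has $|W|\le e^R$ and bias at most*
$$\epsilon=(5+2\log R)\Big(e^{-\ell}+\Pr\big(\Lambda(\widetilde X^t)>L\big)\Big).$$

The proof is in Appendices A and B. Taking $L=\sum_j\tau_j$, the smallest allowed $R$, and $\ell\to\infty$ in (3) recovers the identification result of Zhou et al. (2023). In general, the weights depend on a quantile of the observable quantity $\Lambda(\widetilde X^t)$, so rare long records do little harm.

Smaller weights are possible when the target also has missing entries. The following function measures how much smaller.

**Definition 2 (Adaptation exponent).** For $0<a<b\le1$, let $\alpha=(1-a)/a$ and
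$$M=1+\frac{\alpha\theta}{\pi},\qquad D=M+\frac{\alpha\sin\theta}{\pi},$$
where $\theta\in[0,\pi)$ solves $D/M^2=b$. Set
$$\Gamma(a,b)=\frac{2\alpha(1+\cos\theta)}{M^2}.\tag{4}$$
For $b\le a$, set $\Gamma(a,b)=0$.

As a function of $\theta$, the ratio $D/M^2$ equals $1$ at $0$ and $a$ at $\pi$. Its derivative $\alpha\big((1+\cos\theta)M-2D\big)/(\pi M^3)$ is negative on $(0,\pi]$. Hence $\theta$ is unique and continuous in $(a,b)$. Evaluating at $\theta=0$ and expanding at $\theta=\pi$ give
$$\Gamma(a,1)=\frac{4(1-a)}a,\qquad \Gamma(a,b)\sim\frac{\pi^2(b-a)^2}{4a(1-a)}\quad\text{as }b\downarrow a.\tag{5}$$

**Theorem 5.2 (Rate-dependent stability).** *Suppose the pairs $(a_j,b_j)$ with $a_j<b_j$ belong to a fixed finite set. For all $L$ above a constant depending only on that set, there is a signed filter with $|W|\le\exp(L/2+L^{3/4})$ whose bias under every $P$ is at most*
$$(5+2\log L)\Big(\frac1L+\Pr\Big(\sum_{j:\,X_j\ne0}\Gamma(a_j,b_j)>L\Big)\Big).$$

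The proof is in Appendix C. For the converse, let $\mathcal P_K$ be the class of distributions with $\Pr(\|X\|_0>K)\le1/K$.

**Theorem 5.3 (Optimality).** *Fix common rates $0<a<b\le1$ and let $d=K^2$. For large $K$ there are $P_+,P_-\in\mathcal P_K$, with labels in $\{\pm1\}$ and the same law of $X$, and a function $h:\mathbb R^d\to\{\pm1\}$, such that as $K\to\infty$,*
$$P_\pm\big(Y=\pm h(\widetilde X^t)\big)\to1,\qquad \chi^2\Big(P^s_\pm\,\Big\|\,\tfrac12(P_+^s+P_-^s)\Big)\le e^{-(\Gamma(a,b)-o(1))K}.$$

The proof is in Appendix D. It follows that $\|P_+^t-P_-^t\|_1\to2$, while $\|P_+^s-P_-^s\|_1\le e^{-(\Gamma/2-o(1))K}$ by Cauchy–Schwarz. So any inequality (3) that holds on $\mathcal P_K$ with $\epsilon\le1/2$ needs $R\ge(\Gamma/2-o(1))K$. No coefficient $\Gamma(a_j,b_j)$ in Theorem 5.2 can therefore be lowered. Taking $b=1$ shows the same for the leading term $2L$ in Theorem 5.1.

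## 6 Estimation Results

The learner receives $2n$ labeled source records and $n$ unlabeled target records. Fix a finite class $\mathcal H$ of predictors and a loss with values in $[0,1]$, such as rescaled squared error for bounded labels and predictions. Excess risk is measured in the target domain, relative to the best member of $\mathcal H$.

> **Algorithm 2: Non-parametric adjustment for arbitrary relative missingness**
>
> 1. From the first $n$ source records and the target records, compute the fractions $\widehat q^s_j$ and $\widehat q^t_j$ of nonzero values of each feature.
> 2. With $\Delta=\sqrt{\log(8d/\delta)/(2n)}$, set $\widehat r_j=1-\max(\widehat q_j^t-\Delta,0)/(\widehat q_j^s+\Delta)$.
> 3. Apply Algorithm 1 with parameters $\widehat r$ and $R$ independently to each remaining source record.
> 4. Return the predictor in $\mathcal H$ with the smallest weighted loss on the filtered records.

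**Theorem 6.1.** *Let $L,\ell,R,\epsilon$ be as in Theorem 5.1. With probability at least $1-\delta$, the excess risk of Algorithm 2 is at most*
$$2e^R\sqrt{\frac{2\log(4|\mathcal H|/\delta)}{n}}+2\epsilon+4(2+\bar\tau)\,d\,\Delta .$$

This requires no ordering between $m^s$ and $m^t$. When features share their rates, the optimal exponent can be attained without knowing either rate, even though the rates are not identifiable.

**Theorem 6.2 (Sharp threshold).** *Fix common rates $0<a<b\le1$ and $\gamma>0$. Write $\Gamma=\Gamma(a,b)$ and let $K\to\infty$.*

*(i) Suppose $d$ and $\log|\mathcal H|$ are bounded by a fixed polynomial in $K$. There is a learner, which uses $K$ but not $a$, $b$ or $\gamma$, whose expected excess risk tends to zero uniformly over $\mathcal P_K$ whenever $n\ge e^{(\Gamma+\gamma)K}$.*

*(ii) Suppose $n\le e^{(\Gamma-\gamma)K}$ and $d=K^2$. Every learner has expected target squared error at least $1-o(1)$ on one of two fixed distributions in $\mathcal P_K$ with labels in $\{\pm1\}$. This holds even if it knows the rates and has unlimited unlabeled data. Yet a fixed class of two predictors contains, for each distribution, one with error $o(1)$.*

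Below the threshold, then, no method can guarantee an asymptotic improvement on predicting zero. For small shifts, the same exponent governs the model with no restriction on $P$.

**Corollary 6.3 (Unrestricted distributions).** *Part (i) holds over all distributions with $K=d$. Conversely, for $a,\gamma\in(0,1)$ there is $b_0>a$ such that, for fixed $b\in(a,b_0)$ and $d\to\infty$, the conclusion of part (ii) holds in dimension $d$ whenever $n\le e^{(1-\gamma)\Gamma(a,b)d}$.*

The proofs are in Appendix E.

**Remark 1 (The price of absent indicators).** Let $\mathrm{KL}$ be the divergence of $\text{Bernoulli}(b)$ from $\text{Bernoulli}(a)$. If the masks and rates were observed, one could weight each record by its mask likelihood ratio and discard weights above $e^{(\mathrm{KL}+\gamma)d}$ (cf. Chatterjee and Diaconis, 2018). The bias vanishes by the law of large numbers, and the second moment is at most the cutoff. So $e^{(\mathrm{KL}+o(1))d}$ samples would suffice. By (5), $\Gamma\sim(\pi^2/2)\,\mathrm{KL}$ as $b\downarrow a$. For small shifts, hiding the indicators thus raises this sample size to the power $\pi^2/2\approx4.93$.

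## 7 Discussion

Under independent underreporting, the target distribution depends stably on the source distribution, and the exponential order of that dependence is explicit. One construction gives both the stability bound and a model-agnostic adjustment for rates that move in either direction.

Several limits remain. The threshold in Theorem 6.2 is proved for common rates. For unequal rates, we give upper bounds whose constants are optimal in the worst case. The lower bound for a fixed large shift uses rare long records, and excluding them can reduce the exponent, as Example 1 suggests for $b=1$. When $b<1$, the hard distributions use features with many values, so binary features may be easier. Finally, these are worst-case results, and we have not evaluated the filters on data.

## References

- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*.
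- Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *JASA*.
- De, A., O'Donnell, R. and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.
- Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.
- Natarajan, N., Dhillon, I., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.
- Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS*.
- Phung, T. et al. (2024). Zero inflation as a missing data problem: a proxy-based approach. arXiv:2406.00549.
- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.
- Rockenschaub, P. et al. (2024). Robust prediction under missingness shifts. arXiv preprint.
- Shamir, A. (1979). How to share a secret. *Communications of the ACM*.
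- Temme, K., Bravyi, S. and Gambetta, J. M. (2017). Error mitigation for short-depth quantum circuits. *Physical Review Letters*.
- van Rooyen, B. and Williamson, R. C. (2015). Learning in the presence of corruption. arXiv:1504.00091.
- Zhou, H., Balakrishnan, S. and Lipton, Z. C. (2023). Domain adaptation under missingness shift. *AISTATS*. arXiv:2211.02093.
- Zhu, Y. et al. (2023). Prediction with incomplete data under agnostic mask distribution shift. arXiv:2305.11197.

## Appendix A: Signed Filters from Analytic Functions

**Lemma A.1.** *Let $0<1/R\le c\le1$ and $\lambda_j\ge0$. Suppose $U_j,V_j$ are bounded and holomorphic on the strip $-c\le\Re z\le1$ and satisfy:*

- *(a) $U_j(0)=b_j$ and $V_j(0)=1-b_j$;*
- *(b) $|U_j|+|V_j|\le1$ on $\Re z=0$;*
- *(c) $|U_j|+|V_j-1+a_j|=a_j$ on $\Re z=1$;*
- *(d) $|U_j|+|V_j|\le e^{c\lambda_j}$ on $\Re z=-c$.*

*Put $\lambda(x)=\sum_{j:x_j\neq0}\lambda_j$. Then there is a signed filter with $|W|\le e^R$ and bias at most*
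$$(5+2\log R)\ \mathbb E\min\{1,e^{-c(R-\lambda(X))}\}.$$

*Proof.* Draw a standard Cauchy variable $\omega$ and set $z=1+i\omega$. Define
$$U_j^\circ=U_j(z)/a_j,\qquad V_j^\circ=(V_j(z)-1+a_j)/a_j.$$
By (c), $|U_j^\circ|+|V_j^\circ|=1$. Keep each nonzero entry independently with probability $|U_j^\circ|$, zero it otherwise, and let
$$W=\Re\Big(e^{Rz}\prod_{j\text{ kept}}\frac{U_j^\circ}{|U_j^\circ|}\prod_{j\text{ zeroed}}\frac{V_j^\circ}{|V_j^\circ|}\Big).$$

Fix a real $f$ with $|f|\le1$, and condition on the clean pair $(X,Y)=(x,y)$. Put $g(z)=F_{U(z),V(z)}f(x,y)$. By (a), $g(0)$ is the conditional mean of $f(\widetilde X^t,Y)$.

Given $\omega$ and $\widetilde X^s$, the mean of $Wf(X^\circ,y)$ is $\Re\big(e^{Rz}F_{U^\circ,V^\circ}f(\widetilde X^s,y)\big)$. By (1), its average over the source mask is $\Re(e^{Rz}g(z))$. Since $z(2-z)=1+\omega^2$, averaging over $\omega$ gives $\Re I(1)$, where
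$$I(p)=\frac1{2\pi i}\int_{\Re z=p}\frac{2e^{Rz}g(z)}{z(2-z)}\,dz .$$

The integrand is $O(|z|^{-2})$ at infinity in the strip. Its only possible pole there is at $0$, with residue $g(0)$. Hence
$$I(1)=I(1/R)=g(0)+I(-c).$$
For $z=p+i\omega$ with $0<|p|\le1$, we have $|z(2-z)|\ge\max(|p|,|\omega|)\max(1,|\omega|)$. Therefore
$$|I(p)|\le\tfrac2\pi\big(2+\log(1/|p|)\big)\,e^{Rp}\sup_{\Re z=p}|g|.$$

By (1), (b) and (c), $|g|\le1$ on the lines $\Re z=0$ and $\Re z=1$. The three-lines theorem extends this bound between them. Taking $p=1/R$ gives
$$|I(1)-g(0)|\le1+\tfrac{2e}\pi(2+\log R)\le5+2\log R.$$
Taking $p=-c$ and using (d) gives
$$|I(1)-g(0)|\le(5+2\log R)\,e^{-c(R-\lambda(x))}.$$
Average the smaller bound over $(X,Y)$. ∎

## Appendix B: Stability from Relative Missingness

Here we prove Theorem 5.1. After step 1 of Algorithm 1, the labeled record has the law of a labeled target record thinned at rates $1/(1+\tau_j)$. We may therefore apply Lemma A.1 with $\widetilde X^t$ as the clean record, source rates $1/(1+\tau_j)$, and target rates $1$. Take
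$$U_j=\frac1{(1+\tau_jz)^2},\qquad V_j=\frac{\tau_j^2z^2}{(1+\tau_jz)^2}.\tag{6}$$
Conditions (a) and (b) are immediate. At $z=1+i\omega$,
$$U_j^\circ=\frac{1+\tau_j}{(1+\tau_j+i\tau_j\omega)^2},\qquad V_j^\circ=-\frac{\tau_j(1+\tau_j)+\tau_j^2\omega^2}{(1+\tau_j+i\tau_j\omega)^2}.$$
The moduli sum to one, which proves (c). These formulas also show that the filter of Lemma A.1 consists of steps 2–4 of Algorithm 1.

If $c\tau_j\le1/2$, the functions (6) are bounded and holomorphic on the strip. On $\Re z=-c$ they satisfy
$$|U_j|+|V_j|=1+\frac{2c\tau_j}{|1+\tau_jz|^2}\le\frac{1+c^2\tau_j^2}{(1-c\tau_j)^2}\le e^{2c\tau_j+3c^2\tau_j^2}.$$
Thus (d) holds with $\lambda_j=2\tau_j+3c\tau_j^2$.

Choose $1/c=2\bar\tau+\sqrt{\bar\tau L/\ell}$, which is at most $R$. If $\Lambda(x)\le L$, then $\lambda(x)\le2L+3\sqrt{\bar\tau L\ell}$, so
$$R-\lambda(x)\ge2\bar\tau\ell+\sqrt{\bar\tau L\ell}=\ell/c.$$
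Lemma A.1 now gives the theorem. ∎

## Appendix C: Stability with the Optimal Exponent

Fix $0<a<b\le1$, and take $\alpha,\theta,M,D$ from Definition 2. Define
$$u=\tan\tfrac\theta2\,\cot\tfrac{\pi z}2,\qquad w=\alpha z-Mu,$$
$$U=\frac{D(1-u)^2}{(1+w)^2},\qquad V=\frac{w^2-1+D(1-u^2)}{(1+w)^2},\tag{7}$$
with $u\equiv0$ when $b=1$.

**Lemma C.1.** *There are $c_0,C>0$ such that, for $0<c\le c_0$, the functions (7) satisfy the hypotheses on $U_j,V_j$ in Lemma A.1 with $\lambda_j=\Gamma(a,b)/2+Cc$. The constants are locally uniform in $(a,b)$ on $\{b<1\}$, and locally uniform in $a$ when $b=1$.*

*Proof.* If $b=1$, then (7) is (6) with $\tau_j=\alpha$, and Appendix B applies. So let $0<\theta<\pi$.

*Holomorphy and (a).* The imaginary part of $w$ has the same sign as $\Im z$, so every zero of $1+w$ is real. On $[-a,0)$ we have $1+w\ge1+\alpha z>0$. On $(0,1]$ we have $w'>0$, so the only zero is the simple zero $z_0=\theta/\pi$, where $u=1$.

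Both numerators in (7) vanish to second order at $z_0$. This is clear for $U$. The numerator of $V$ vanishes at $z_0$, and its derivative there is
$$-2\alpha-2(D-M)u'(z_0)=0,$$
because $u'(z_0)=-\pi/\sin\theta$.

At $z=0$, where $u$ has a pole, $U\to D/M^2=b$ and $V\to1-b$. As $|\Im z|\to\infty$, $U\to0$ and $V\to1$. So both functions are bounded and holomorphic on $-a\le\Re z\le1$. By conjugation and continuity, it suffices to check the other conditions for $\omega=\Im z>0$.

*Condition (b).* At $z=i\omega$ we have $u=-i\nu$ and $w=i\psi$, where
$$\nu=\tan\tfrac\theta2\coth\tfrac{\pi\omega}2,\qquad \psi=\alpha\omega+M\nu .$$
Since $\omega\nu\ge\frac2\pi\tan\frac\theta2\ge\theta/\pi$,
$$1+\psi^2\ge1+2M(M-1)+M^2\nu^2\ge M^2(1+\nu^2).\tag{8}$$
Thus $|U|=D(1+\nu^2)/(1+\psi^2)\le b$. The numerator of $V$ equals $D(1+\nu^2)-(1+\psi^2)$, which is negative. Hence $|V|=1-|U|\ge1-b$.

*Condition (c).* At $z=1+i\omega$ we have $u=-i\nu_1$ and $w=\alpha+i\psi_1$, where
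$$\nu_1=\tan\tfrac\theta2\tanh\tfrac{\pi\omega}2,\qquad \psi_1=\alpha\omega+M\nu_1.$$
Now $\omega\ge\frac2\pi\nu_1\cot\frac\theta2\ge(1-\theta/\pi)\nu_1$, so $\psi_1\ge(1+\alpha)\nu_1=\nu_1/a$. Also $D\le1+\alpha=1/a$. Therefore
$$|U|=\frac{D(1+\nu_1^2)}{a^{-2}+\psi_1^2}\le Da^2\le a.$$
On this line $w-1-2\alpha=-\overline{(1+w)}$, so
$$\begin{aligned}(V-1+a)(1+w)^2&=a(1+w)(w-1-2\alpha)+D(1-u^2)\\&=-a|1+w|^2+D(1+\nu_1^2).\end{aligned}$$
Taking moduli gives $|V-1+a|=a-|U|$.

*Condition (d).* On the imaginary axis,
$$\arg U=2\arctan\nu-2\arctan\psi,\qquad \arg V=\pi-2\arctan\psi.$$
The derivatives in $\omega$ are $\nu'=\frac\pi2(\tan\frac\theta2-\nu^2\cot\frac\theta2)$ and $\psi'=\alpha+M\nu'$. The Cauchy–Riemann equations and (8) give
$$\frac{\partial(|U|+|V|)}{\partial\,\Re z}=\frac{2D\nu'-2\psi'}{1+\psi^2}=-\frac{\alpha(1+\cos\theta)(1+\nu^2)}{1+\psi^2}\ge-\frac{\Gamma(a,b)}2 .$$

It remains to bound second derivatives near the axis. The function $|U|$ is the squared modulus of a bounded holomorphic function. The function $V$ is bounded and holomorphic, with $|V|\ge1-b$ on the axis. By Cauchy's estimates, $|U|+|V|$ therefore has bounded second derivatives on some strip $|\Re z|\le c_0$. Taylor's theorem yields
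$$|U|+|V|\le1+c\,\Gamma(a,b)/2+Cc^2\qquad\text{on }\Re z=-c,$$
which implies (d).

On $|\Re z|\le\frac12\min(a,z_0)$, the functions are jointly continuous in $(z,\alpha,\theta)$. Their limits at infinity are locally uniform in $(\alpha,\theta)$. So the constants are locally uniform. ∎

*Proof of Theorem 5.2.* When $b_j\le a_j$, the constants $U_j=b_j$ and $V_j=1-b_j$ satisfy Lemma A.1 with $\lambda_j=0$. For the other features use Lemma C.1. Take $c=L^{-1/2}$ and $R=L/2+L^{3/4}$.

There are finitely many pairs with $a_j<b_j$, and each has $\Gamma>0$. Hence $\lambda_j\le(\frac12+C'c)\Gamma(a_j,b_j)$ for a constant $C'$. If $\sum_{j:x_j\ne0}\Gamma(a_j,b_j)\le L$, then $c(R-\lambda(x))\ge L^{1/4}-C'$. For large $L$ this exceeds $\log L$, and also $R\le L$. Apply Lemma A.1. ∎

## Appendix D: Close Sources with Distant Targets

Fix common rates $a<b$ and keep the notation of Appendix C. Constants may depend on $a$ and $b$. Let $\mu\to\infty$ and $H=\mu^{3/4}$. Let $G$ and $d$ depend on $\mu$, with $1\le G=O(\mu)$ and $d\le\mu^3$. Define
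$$\phi(z)=e^{Gz^2}\Big(\frac{\sinh Hz}{Hz}\Big)^2,\qquad Z=\int_{\mathbb R}\phi(i\omega)\,d\omega .$$
We have $\phi(i\omega)\ge0$, and integrating over $|\omega|\le1/H$ shows $1/Z=O(H)$. A random variable $\Omega$ with density $\phi(i\omega)/Z$ therefore satisfies
$$\Pr(|\Omega|>p)\le Ce^{-Gp^2}/(Hp).\tag{9}$$

Next define the functions
$$g=\frac{\mu(1+w)}{M^2(u^2-1)},\qquad A=g\cdot(w+1),\qquad \kappa=g\cdot(w-1),\qquad B=\frac{u+1}{u-1}.$$
On the imaginary axis $|B|=1$, and
$$|A|=\kappa=\frac{\mu(1+\psi^2)}{M^2(1+\nu^2)}\in\big[\mu,\ \mu(1+C_b\,\omega^2)\big].\tag{10}$$
For $b=1$ we have $\nu=0$, and (10) holds with $C_b=\alpha^2$. For $b<1$, the lower bound is (8). The upper bound follows from $\kappa\le\mu(1+\alpha\omega/\nu)^2$, with $C_b=\pi\alpha\cot\frac\theta2+\alpha^2\cot^2\frac\theta2$. In particular, $C_b\to0$ as $b\downarrow a$.

Given $\Omega$, let $N^*$ and $J^*$ be Poisson with means $\kappa(i\Omega)$ and $a\kappa(i\Omega)$. Put
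$$\eta=\Pr(N^*>d)+\Pr(J^*>ad).$$

**Lemma D.1.** *Suppose $\eta\to0$. There are laws $P_\pm$ on $\mathbb R^d\times\{\pm1\}$, differing only by the sign of $Y$, and a function $h:\mathbb R^d\to\{\pm1\}$, such that:*

1. *$P_\pm(Y=\pm h(\widetilde X^t))\to1$;*
2. *$\Pr(\|X\|_0>K)\le2\Pr(N^*>K)+\mu^{-2}$ for all $K$;*
3. *$\chi^2\big(P_\pm^s\,\|\,\frac12(P_+^s+P_-^s)\big)\le e^{O(H)}(e^{2G-\Gamma\mu}+\eta)$.*

*Proof.* If $b<1$, set
$$v=\lfloor b\mu-H\rfloor,\qquad T=(v-\mu/M)\,\pi\cot\tfrac\theta2,\qquad \iota(k)=1.$$
If $b=1$, set $v=0$, $T=2\alpha\mu$ and $\iota(k)=(-1)^k$. In both cases $T=\Gamma\mu/2+O(H)$. For $b<1$ this uses $b-1/M=\alpha\sin\theta/(\pi M^2)$.

For integers $k\ge0$, define
$$\sigma_z(k)=e^{-Tz-\kappa}B^v\frac{A^k}{k!},\qquad \sigma(k)=\mathbb E\,\sigma_{i\Omega}(k).$$
Conjugate symmetry makes $\sigma$ real, and (10) gives $|\sigma(k)|\le\Pr(N^*=k)$.

*Step 1: $\sum_k\iota(k)\sigma(k)\to1$.* For $b<1$, we have $\sum_k\sigma_z(k)=e^{-Tz+2g}B^v$. Near $z=0$,
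$$\log B=\pi z\cot\tfrac\theta2+O(|z|^2),\qquad 2g=-\frac\mu M\,\pi z\cot\tfrac\theta2+O(\mu|z|^2).$$
The linear terms cancel by the choice of $T$. For $b=1$, direct summation gives $\sum_k(-1)^k\sigma_z(k)=e^{2\mu\alpha^2z^2}$.

In both cases, $\sum_k\iota(k)\sigma_z(k)=e^{O(\mu|z|^2)}$ near zero, and the sum has modulus at most one on the imaginary axis. By (9), $|\Omega|\le\mu^{-2/3}$ with probability tending to one. This proves the claim.

*Step 2: thinning almost annihilates $\sigma$ from level $v$ upward.* Write
$$(\mathsf T\sigma)(j)=\sum_{k\ge j}\sigma(k)\binom kja^j(1-a)^{k-j}.$$
Summing the exponential series gives
$$(\mathsf T\sigma_z)(j)=e^{-Tz-\kappa_1}B^v\frac{(aA)^j}{j!},\qquad \kappa_1=\kappa-(1-a)A=ag\cdot(w-1-2\alpha).$$

For $j\ge v$, this is holomorphic on $0\le\Re z\le1$. That is clear for $b=1$. For $b<1$, note first that $\Re u\ge0$ in the strip, so $u\ne-1$. The singularities at $0$ are removable. At $z_0$, the function $g$ is regular, $A$ vanishes and $B$ has a simple pole, so $B^vA^j$ is regular.

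The function is also bounded on the strip. Indeed, as $|\Im z|\to\infty$, $B$ is bounded, $A=O(|z|^2)$, and $\Re\kappa_1$ grows like a positive multiple of $|\Im z|^2$. We may therefore move its integral against $\phi$ from $\Re z=0$ to $\Re z=1$.

On that line $u$ is purely imaginary and $w-1-2\alpha=-\overline{(1+w)}$. Thus $|B|=1$ and $\kappa_1=a|A|$, which gives $\sum_j|\mathsf T\sigma_z(j)|=e^{-T}$. Consequently,
$$\sum_{j\ge v}|\mathsf T\sigma(j)|\le\frac{e^{-T}}Z\int|\phi(1+i\omega)|\,d\omega\le e^{G-\Gamma\mu/2+O(H)}.\tag{11}$$

*Step 3: the distributions.* Restrict $\sigma$ to $k\le d$ and rescale it to have $\ell_1$ norm $1-\mu^{-2}$. Call the result $\sigma'$. By Step 1 and $\eta\to0$, the scaling factor tends to one, so eventually it is at most two. Draw $(N,\varepsilon)$ with
$$\Pr(N=k,\varepsilon=\pm1)=\frac{|\sigma'(k)|\pm\sigma'(k)}2+\frac{\mu^{-2}}{2(d+1)},\qquad 0\le k\le d.$$
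Let the support of $X$ be a uniformly random set of size $N$. This gives claim 2. Also $\mathbb E[\varepsilon\,\iota(N)]\to1$ by Step 1.

If $b=1$, give the nonzero entries the value one, and put $\Xi=1$ and $h(x)=(-1)^{\|x\|_0}$.

If $b<1$, take a finite field of characteristic two with distinct nonzero elements $e_1,\dots,e_d$. Independently draw a uniform polynomial $Q$ of degree less than $v$. For $j$ in the support, let $X_j$ encode $Q(e_j)$ as a positive integer. Let $\Xi$ be a fixed balanced $\{\pm1\}$-valued function of $Q(0)$. By interpolation, any $v$ entries determine $\Xi$, and any fewer are independent of it. Let $h$ return the interpolated $\Xi$ when at least $v$ entries are present, and $1$ otherwise.

Under $P_\pm$, set $Y=\pm\varepsilon\Xi$. Then $Yh(\widetilde X^t)=\pm\varepsilon\,\iota(N)$ whenever $\|\widetilde X^t\|_0\ge v$. By (10), the complementary event has probability at most
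$$\mu^{-2}+2\Pr(\text{Poisson}(b\mu)<v)\to0.$$
This proves claim 1.

*Step 4: the source divergence.* Put $J=\|\widetilde X^s\|_0$. Given $J$, the observed support is uniform, and $(\widetilde X^s,\Xi)$ is independent of $\varepsilon$. Hence
$$\mathbb E[Y\mid\widetilde X^s]=\pm\,\mathbb E[\varepsilon\mid J]\ \mathbb E[\Xi\mid\widetilde X^s].$$
The last factor is zero for $J<v$ and has modulus one otherwise. Under the average of $P_+^s$ and $P_-^s$, the label is an independent fair sign. The divergence in claim 3 is therefore
$$\mathbb E\big[\mathbb E[Y\mid\widetilde X^s]^2\big]=\sum_{j=v}^d\frac{(\mathsf T\sigma')(j)^2}{\Pr(J=j)}.$$

Each term is at most $|\mathsf T\sigma'(j)|\le2\Pr(J^*=j)$. So the terms with $j>ad$ sum to at most $2\eta$.

Now let $j\le ad$. A running count of successes that ends at or above $j$ must visit $j$, and a median of $\text{Bin}(d,a)$ is at least $\lfloor ad\rfloor$. Thus
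$$\sum_{k\le d}\Pr(\text{Bin}(k,a)=j)\ge\Pr(\text{Bin}(d,a)\ge j)\ge\tfrac12,$$
and so $\Pr(J=j)\ge\mu^{-2}/(2d+2)$. By (11), these terms sum to at most
$$8(d+1)\mu^2\big(e^{G-\Gamma\mu/2+O(H)}+\eta\big)^2.$$
Claim 3 follows. ∎

*Proof of Theorem 5.3.* Take $\mu=K-K^{3/4}$, $G=H$ and $d=K^2$. Below, $c'$ denotes a positive constant.

By (9), $|\Omega|\le K^{1/4}$ except with probability $e^{-c'K^{5/4}}$. On this event $\kappa=O(K^{3/2})$, so Poisson tail bounds give $\eta=O(e^{-c'K^{5/4}})$. Claim 3 then bounds the divergence by $e^{-\Gamma K+O(K^{3/4})}$.

Likewise, $|\Omega|\le K^{-1/4}$ except with probability $e^{-c'K^{1/4}}$. On this event $\kappa\le K-K^{3/4}/2$ for large $K$. Hence $\Pr(N^*>K)=o(1/K)$, and claim 2 gives $P_\pm\in\mathcal P_K$. ∎

## Appendix E: Error Bounds for Estimation

*Proof of Theorem 6.1.* Let $q_j^e=\Pr(\widetilde X_j^e\ne0)$, $\rho_j=1-r_j$ and $\widehat\rho_j=1-\widehat r_j$. Then $q_j^t=\rho_jq_j^s$. By Hoeffding's inequality, all $2d$ empirical fractions are within $\Delta$ of their means with probability at least $1-\delta/2$. Condition on data for which this holds.

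Then $\widehat\rho_j\le\rho_j$ and $\widehat\rho_j(q_j^s+2\Delta)\ge q_j^t-2\Delta$. Consequently,
$$0\le(\rho_j-\widehat\rho_j)\,q_j^s\le2(1+\rho_j)\Delta.\tag{12}$$

Consider the surrogate target with rates $a_j\widehat\rho_j\le b_j$. Its relative missingness is exactly $\widehat r$, and its records can be generated by thinning true target records. By (12), the two records differ with probability at most $2(2+\bar\tau)d\Delta$. Passing to the surrogate does not increase $\bar\tau$ or $\Lambda$. So the filter has bias at most $\epsilon$ for the surrogate, by Theorem 5.1.

By Hoeffding's inequality again, with probability at least $1-\delta/2$, every weighted empirical risk is within
$$e^R\sqrt{2\log(4|\mathcal H|/\delta)/n}$$
of its mean. The excess risk of the minimizer is at most twice the sum of these three errors. ∎

*Proof of Theorem 6.2(i).* Run steps 1 and 2 of Algorithm 2 with $\delta=1/K$, so that $\Delta$ is exponentially small in $K$. We specify a filter to use in step 3. Work on the event from the preceding proof, and let the learner act arbitrarily wherever the rule below is undefined.

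If $\max_j\widehat q_j^s\le\sqrt\Delta$, use the source records unchanged, with $W=1$. In this case $\Pr(X\ne0)=O(d\sqrt\Delta)$, so both the bias and the sampling error vanish.

Otherwise, put $\widehat\rho=\max_j\widehat\rho_j$. By (12),
$$0\le b/a-\widehat\rho=O(\sqrt\Delta).$$
Let $c=K^{-1/2}$. For $\beta\in\{1/K,2/K,\dots,1\}$, consider the functions (7) for the rates $(\beta/\widehat\rho,\beta)$. Let $\lambda_\beta\ge0$ be the least value for which they satisfy Lemma A.1 with this $c$, or $\infty$ if there is none. Set $R_\beta=K\lambda_\beta+K^{3/4}$. Use the filter of Lemma A.1 for the largest $\beta$ satisfying
$$R_\beta\le K^2,\qquad e^{2R_\beta}\log(4K|\mathcal H|)\le n/K.\tag{13}$$

Let $\beta_0=\lceil Kb\rceil/K$. Then $(\beta_0/\widehat\rho,\beta_0)\to(a,b)$, and $\beta_0=1$ if $b=1$. Lemma C.1 gives $2R_{\beta_0}\le(\Gamma+o(1))K$. So $\beta_0$ satisfies (13) for large $K$, and the chosen $\beta$ is at least $b$.

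Let $X'$ be $X$ thinned at rate $a\widehat\rho/\beta\le1$. Thinning $X'$ at rate $\beta/\widehat\rho$ gives the source. Thinning it at rate $\beta$ gives a surrogate target, which is within $O(d\Delta)$ of the true target by (12). Since $\|X'\|_0\le\|X\|_0$, Lemma A.1 applied to $X'$ bounds the bias for the surrogate by
$$(5+4\log K)\big(e^{-K^{1/4}}+1/K\big).$$
By (13), the sampling error is at most $\sqrt{2/K}$ with probability at least $1-\delta/2$. All errors and failure probabilities vanish uniformly over $\mathcal P_K$. ∎

*Proof of Theorem 6.2(ii).* Use $P_\pm$ from Theorem 5.3 and the class $\{h,-h\}$. Unlabeled data have the same law under both. The law of the $2n$ source records has divergence $(1+\chi^2)^{2n}-1=o(1)$ from a common product law. Hence the total variation distance between the two data distributions is $o(1)$.

For any predictor $f$, the target squared errors under $P_+$ and $P_-$ sum to $2+2\mathbb Ef(\widetilde X^t)^2\ge2$. Integrating against the minimum of the two data distributions shows that the learner's two expected errors sum to at least $2-o(1)$. ∎

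*Proof of Corollary 6.3.* Every distribution in dimension $d$ belongs to $\mathcal P_d$, which gives the first claim.

For the second, put $\zeta=\gamma/4$. Take $b$ close enough to $a$ that $C_b\le\zeta^2/2$ and $\Gamma\le a\zeta^2/8$. Apply Lemma D.1 with $\mu=(1-\zeta)d$ and $G=\zeta\Gamma\mu$.

By (9), $|\Omega|\le\zeta^{-1/2}$ except with probability at most $e^{-\Gamma\mu}$, for large $d$. On this event, (10) gives $\kappa\le(1-\zeta/2)d$. Chernoff's bound yields
$$\eta\le2e^{-\Gamma\mu}+2e^{-a\zeta^2d/8}\le4e^{-\Gamma\mu}.$$
The source divergence is therefore at most $e^{-(1-3\zeta)\Gamma d+o(d)}$, which is $o(1/n)$. The preceding two-point argument completes the proof. ∎
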